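# Large Deviations for Permanents of Random Constrained Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_n$ be the permanent of a uniformly random $n\times n$ $0$–$1$ matrix with $r$ ones in each row. Ganesan proved that $T_n$ concentrates around its mean, the van der Waerden bound $\mu_n$, when $r/\sqrt n\to\infty$. We show that if also $r=o(n)$, then $\mathbb P(T_n\ge K\mu_n)=\exp(-(1+o(1))r^2n^{-1}\log^2K)$ for every fixed $K>1$. More generally, suppose that $r\to\infty$ and that $n/r$ exceeds every power of $\log r$. We find the logarithmic asymptotics of the upper tail from moderate deviations up to Brègman's bound, except in small windows at that bound and at Schrijver's bound, where a phase transition occurs. We do the same for moments of growing order, away from the corresponding transition. One ingredient is an asymptotically sharp refinement of Brègman's inequality, for large row sums, in terms of four-cycles.

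**Key words:** Large deviations, Row constrained random matrices, van der Waerden bound, Schrijver bound, Brègman bound, Entropy method.

**AMS 2000 Subject Classification:** Primary: 60C05, 60F10, 15A15.

## 1. Introduction

Concentration of the permanent under constraints has mainly been studied through low moments. For $0$–$1$ matrices with a given total number of ones, (O'Neil, 1970) obtained a law of large numbers and (Janson, 1994) obtained limit distributions. For prescribed row sums, (Ganesan, 2021) proved $L^2$-convergence of the normalized permanent. The expected permanent with both margins prescribed is studied in (Greenhill et al., 2026). The closest tail estimate we know is due to (Ferber, Montealegre and Vu, 2016). For a given number of ones and constant density, they bounded normalized moments of growing order $s$ by $C^s$, for an unspecified constant $C$.

Here we prove matching upper and lower bounds on the logarithm of the upper tail in Ganesan's model, with equal row sums and unit weights. They show exactly how far his law of large numbers can be strengthened on the upper side. We know of no earlier sharp upper tail estimate for this model.

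The rest of this section states the results. Section 2 contains auxiliary inequalities, Section 3 proves the deterministic Theorem 3, and Section 4 proves Theorems 1 and 2.

### *Constrained Random Matrices*

Let $\mathcal M$ be the set of $n\times n$ $0$–$1$ matrices with $r=r(n)$ ones in each row. Let $X$ be uniform on $\mathcal M$, with law $\mathbb P$, and put
$$T_n=\operatorname{per}X,\qquad \mu_n=\mathbb ET_n=r^n\frac{n!}{n^n},\qquad W=\frac{T_n}{\mu_n}.$$
We write $a\sim b$ if $a/b\to1$. Our main assumption is
$$r\to\infty\qquad\text{and}\qquad \frac{\log(n/r)}{\log\log r}\to\infty. \tag{1.1}$$
It holds, for example, whenever $r\to\infty$ and $r\le n^{0.99}$.

Two classical bounds set the scale.

- By (Schrijver, 1998), if all column sums also equal $r$, then $T_n\ge((r-1)^{r-1}/r^{r-2})^n$. Under (1.1), this value corresponds to $\log W\sim n/(2r)$.
- By (Brègman, 1973), a $0$–$1$ matrix with row sums $\rho_i\ge1$ has permanent at most $\prod_i(\rho_i!)^{1/\rho_i}$. Under (1.1), this corresponds to $\log W\sim n\log r/(2r)$.

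Define
$$I(y)=-y-\tfrac12\log(1-2y),\qquad \Lambda(s)=\frac n2\Big(\frac sr-\log\Big(1+\frac sr\Big)\Big),\qquad s_*=\frac{2r^2\log(n/r)}{\log r}.$$

**Theorem 1.** *Assume (1.1), fix $\epsilon>0$ and let $x=x(n)$.*

*(a) If $x/(n/r^2+\sqrt n/r)\to\infty$ and $x\le(1-\epsilon)\frac n{2r}$, then*
$$\log\mathbb P(T_n\ge e^x\mu_n)\sim-n\,I(rx/n).$$
*When $x=o(n/r)$, it suffices to assume $r\to\infty$ and $r=o(n)$ in place of (1.1).*

*(b) If $(1+\epsilon)\frac n{2r}\le x\le(1-\epsilon)\frac{n\log r}{2r}$, then*
$$\log\mathbb P(T_n\ge e^x\mu_n)\sim-s_*\Big(x-\frac n{2r}\Big).$$

**Theorem 2.** *Assume (1.1), and let $s\to\infty$ with $s/s_*$ bounded away from $1$. Then*
$$\log\mathbb EW^s\sim\Lambda(s)+\frac{n\log r}{2r}\max(s-s_*,0). \tag{1.2}$$
*When $s=o(r)$, it suffices to assume $r\to\infty$ and $r=o(n)$ in place of (1.1).*

As an illustration, let $r/\sqrt n\to\infty$ and $r=o(n)$. Ganesan's theorem then gives $W\to1$ in $L^2$. Our results put three limits on improving it.

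1. Since $I(y)\sim y^2$ at zero, $\log\mathbb P(W\ge K)\sim-(r^2/n)\log^2K$ for fixed $K>1$.
2. If $s\sim tr^2/n$ with $t>0$ fixed, then $\|W\|_s\to e^{t/4}$. So for $s=s(n)\ge1$, we have $\|W\|_s\to1$ if and only if $s=o(r^2/n)$.
3. The weak law cannot be made a strong law under the same hypothesis. If $r\sim\sqrt{An\log n}$ and the matrices for different $n$ are independent, the Borel–Cantelli lemmas give $\limsup W=e^{1/\sqrt A}$ almost surely.

The two parts of Theorem 1 come from different constructions. Below Schrijver's bound, we increase the permanent by making the column sums unusually even. Above it, we also plant $r\times r$ blocks of ones. The following inequality is the main step in showing that the second construction is optimal.

**Theorem 3.** *As $r\to\infty$, uniformly over $n\ge r$ and $X\in\mathcal M$,*
$$\log\operatorname{per}X\le n\log\frac re+(1+o(1))\Big(\frac n{2r}+\frac{\log r}{2r^4}\operatorname{tr}(XX^{\mathsf T})^2\Big).$$

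Combined with Schrijver's bound, this shows that an $r$-regular bipartite graph on $2n$ vertices with $o(nr^3/\log r)$ four-cycles has $(r/e)^ne^{(1+o(1))n/(2r)}$ perfect matchings. Such graphs, and disjoint unions of copies of $K_{r,r}$, show that both constants in Theorem 3 are sharp. For related results, see (Abért et al., 2016) for fixed degree and growing girth, (Dong and Jain, 2026) for girth and the Bethe approximation, and (Anwar, 2026) for four-cycles when $r$ is proportional to $n$.

Our upper bounds start from the entropy proof of Brègman's inequality in (Radhakrishnan, 1997). Weighted forms of that proof appear in (Cuckler and Kahn, 2009) and (Anari and Rezaei, 2018). We let the weights depend on the column sums of the remaining submatrix, stop the procedure early, and estimate the final submatrix separately.

## 2. Preliminaries

The letter $C$ denotes positive constants that do not depend on $n$ or $r$. Column sums are denoted by $c_j$. Let $\mathbb P_*$ be the uniform law on the matrices in $\mathcal M$ with unit diagonal. To *clip* a number to an interval is to replace it by the nearest point of that interval.

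Relative entropy $D=D(\nu\|P)$ satisfies
$$E_\nu f\le D+\log E_Pe^f. \tag{2.1}$$
Applying this to multiples of $V-E_PV$ and optimizing gives
$$|E_\nu V-E_PV|\le\begin{cases}CL\sqrt D&\text{if }E_Pe^{V^2/L^2}\le2,\\ CL(\sqrt D+D)&\text{if }E_Pe^{|V|/L}\le2.\end{cases}\tag{2.2}$$
We write $D(U)$ for the relative entropy of the two laws of a random element $U$.

For $z_j\ge0$, let $e_m(z)$ be the average of $\prod_{j\in N}z_j$ over all $m$-sets $N$. Newton's inequalities give
$$e_m(z)\le e_{m-1}(z)e_1(z)\le e_1(z)^m. \tag{2.3}$$
In particular, Bernstein's inequality holds for sampling without replacement.

The constant $2$ in part (a) of the next lemma is known; see (Carlen, Lieb and Loss, 2006) and (Barthe et al., 2011). We need the constant to be close to $1$.

**Lemma 1.** *Let $P$ be $\mathbb P$ or $\mathbb P_*$, and let $D=D(\nu\|P)$.*

*(a) There is $\omega=\omega(n,r)\in[1,2]$, tending to $1$ as $r/n\to0$, such that $\sum_jD(\text{column }j)\le\omega D$. Moreover, if $f_j\ge0$ depends only on column $j$, then $E_P\prod_jf_j\le\prod_j(E_Pf_j^\omega)^{1/\omega}$.*

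*(b) Let $P=\mathbb P_*$, and let $\nu$ be invariant under simultaneous row and column permutations. Let $\kappa_k$ be the mean relative entropy of row $k$ given the preceding rows. Then $\kappa_k$ is nondecreasing and $\sum_k\kappa_k=D$. A $k\times k$ principal submatrix has relative entropy at most $3(k/n)^2D$.*

*Proof.* (a) First consider a single row, which under $P$ is a uniform subset of density $q$. Let $x_j$ be its inclusion probabilities under $\nu$, and put $H(x,q)=x\log(x/q)-x+q$. Then (2.1) and (2.3), with $z_j=x_j/q$, give $\sum_jH(x_j,q)\le D$. Taking complements gives $\sum_jH(1-x_j,1-q)\le D$. The relative entropy of entry $j$ is the sum of these two summands, so $\omega=2$ works at every density.

Next, $H(1-x,1-q)\le(x-q)^2/(1-q)$, and $H(x,q)/(x-q)^2$ decreases in $x$. Hence $\omega=1+1/H(1,q)$ also works, and this tends to $1$ as $q\to0$.

For the matrix, apply this to each row given the preceding rows, and use the chain rule and convexity of relative entropy. The product inequality follows by taking $d\nu/dP\propto\prod_j f_j$ and applying (2.1) to each $\omega\log f_j$.

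(b) The assertions on $\kappa_k$ follow from symmetry, convexity and the chain rule. Consider a single row with relative entropy $d$. Let $d_m$ be the average relative entropy of its restriction to $m$ off-diagonal positions. The single-row bound with $\omega=2$, applied conditionally on these positions, gives $d_{m+1}-d_m\le2d/(n-1-m)$. Since also $d_m\le d$, we get $d_m\le3md/n$.

The principal submatrix on a set $S$ has relative entropy at most the sum, over $i\in S$, of the mean relative entropy of row $i$ restricted to $S$, given all preceding rows. Averaging over $|S|=k$ gives the bound $(k/n)(3k/n)\sum_i\kappa_i$. ∎

**Lemma 2.** *Let $A$ be $k\times k$, with entries $\beta_i+\alpha_i\mathbf 1_{i=j}$, where $\beta_i\ge0$ and $0\le\alpha_i\le1$. If its row sums $\rho_i$ are positive, then*
$$\operatorname{per}A\le\frac{k!}{k^k}\prod_i\rho_ie^{4/\rho_i^2}.$$

*Proof.* We have $\operatorname{per}A=\int_0^\infty e^{-y}\prod_i(\alpha_i+\beta_iy)\,dy$. Let $w$ be the average of $\alpha_i/\rho_i$, so that $kw^2\le\sum_i\rho_i^{-2}$. If $w\le1/2$, the AM–GM inequality gives
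$$\frac{\operatorname{per}A}{\prod_i\rho_i}\le\int_0^\infty e^{-y}\Big(w+\frac{(1-w)y}k\Big)^kdy\le\frac{k!}{k^k}\big((1-w)e^{w/(1-w)}\big)^k\le\frac{k!}{k^k}e^{2kw^2}.$$
If $w>1/2$, use $\operatorname{per}A\le\prod_i\rho_i$ and $k!\ge(k/e)^k$. ∎

Let $\sigma$ be a uniform perfect matching of a $0$–$1$ matrix $G$, and let $G^{ij}$ be $G$ without row $i$ and column $j$. For any positive weights $y_j$,
$$E\log\frac{\operatorname{per}G}{\operatorname{per}G^{i\sigma(i)}}\le\log\sum_jG_{ij}y_j-E\log y_{\sigma(i)}. \tag{2.4}$$
This is Gibbs' inequality, since the left side is the entropy of $\sigma(i)$. It can be iterated, because given the partners of some rows, the rest of $\sigma$ is uniform on the remaining submatrix.

Finally, for integers $c\ge1$ put
$$g(c)=\frac{\log c!}c=\int_0^1E\log(1+\mathrm{Bin}(c-1,u))\,du=\log\frac ce+\frac{\log(2\pi c)}{2c}+\frac1{12c^2}+O(c^{-4}). \tag{2.5}$$
The integral shows that $g$ is concave. Hence
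$$\gamma(c)=g(r)+(c-r)(g(r+1)-g(r))-g(c)$$
is convex and nonnegative. By (2.5), $\gamma(c)=(1+o(1))(c-r)(c-r-1)/(2r^2)$ when $c\sim r\to\infty$. Set $\gamma(0)=0$ and $\Gamma=\sum_j\gamma(c_j)$. If $\operatorname{per}X>0$, then $\sum_jg(c_j)=ng(r)-\Gamma$.

## 3. Proof of Theorem 3

Put $\delta=r^{-1/4}$. Call column $j$ *good* if $|c_j-r|\le\delta r$, and *bad* otherwise. A tilde on a matrix means that its bad columns are replaced by zero. Let
$$K=\tilde X\tilde X^{\mathsf T},\qquad Q=r^{-4}\operatorname{tr}K^2.$$
Theorem 3 follows from a more precise statement.

**Proposition 1.** *As $r\to\infty$, uniformly over $n\ge r$ and $X\in\mathcal M$ with $\operatorname{per}X\ge(r/e)^n$,*
$$\log\operatorname{per}X\le n\log\frac re+(1+o(1))\Big(\frac n{2r}+\frac{\log r}2Q\Big)-\Gamma.$$

Fix such an $X$. Let $\sigma$ be a uniform perfect matching and put $Y_{ij}=X_{i\sigma(j)}$, so that $Y$ has unit diagonal. Give the rows independent uniform labels $t_i\in[0,1]$, and reveal $\sigma$ in decreasing order of labels. Let $G_u$ be the principal submatrix of $Y$ on $\{i:t_i\le u\}$.

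### *Regularity of the matching*

Brègman's inequality for columns gives $\Gamma=O(n\log r/r)$. A bad column has $\gamma(c_j)\ge\delta^2/3$. So for large $r$ there are at most $\delta n$ bad columns, and they contain at most $2\delta nr$ ones.

Let $\mathcal F_i$ consist of all labels and the partners revealed before row $i$. Let $J_i$ be a uniform choice among the columns still available to row $i$. The number of these columns is uniform on $\{1,\dots,r\}$. Therefore the relative entropies of $\sigma(i)$ with respect to $J_i$, given $\mathcal F_i$, have total mean
$$ng(r)-\log\operatorname{per}X=O(n\log r/r).$$
By Pinsker's inequality, any $\mathcal F_i$-measurable functions $f_i$ with values in $[0,1]$ satisfy
$$\sum_i|Ef_i(\sigma(i))-Ef_i(J_i)|\le Cn\sqrt{\log r/r}. \tag{3.1}$$

Given only $\sigma$, the column $J_i$ equals $\sigma(i)$ with probability $O(\log r/r)$, and otherwise it is uniform on the other ones of row $i$. So (3.1) gives $\sum_{i,j}|P(\sigma(i)=j)-X_{ij}/r|\le\delta n$. The entries of $K\tilde X$ are at most $2r^2$, and hence
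$$E\sum_{i,l}\tilde Y_{il}K_{il}=E\sum_l(K\tilde X)_{l\sigma(l)}\le r^3Q+2\delta nr^2. \tag{3.2}$$

Now take $f_i(j)=r^{-1}\sum_{l:\,t_l>t_i}\tilde X_{i\sigma(l)}\tilde X_{lj}$. Then
$$Ef_i(\sigma(i))=\frac1{2r}E\sum_{l\ne i}\tilde Y_{il}\tilde Y_{li},\qquad Ef_i(J_i)\le\frac1{r^2}E\sum_l\tilde Y_{il}K_{il}+\frac{C\log r}r.$$
Thus (3.1) and (3.2) yield
$$E\sum_{i\ne l}\tilde Y_{il}\tilde Y_{li}\le2r^2Q+O(\delta nr). \tag{3.3}$$

### *The gain over Brègman's bound*

Fix a large constant $M$ and put $u_0=M/r$. For a given $u$, let
$$\xi_l=\mathbf 1_{t_l\le u},\qquad d_j=\sum_lY_{lj}\xi_l,\qquad A_i=\sum_{j:\,\xi_j=1}\frac{Y_{ij}}{d_j}.$$
Write $E_i$ for expectation given $\xi_i=1$. Iterating (2.4) with $y_j=1/d_j$ gives
$$\log\operatorname{per}X\le E\log\operatorname{per}G_{u_0}+\int_{u_0}^1\sum_iE_i(\log d_i+\log A_i)\,du.$$
Since $\sum_i\xi_iA_i=\sum_i\xi_i$, we have $\sum_iE_iA_i=n$. We may therefore replace $\log A_i$ by $-h(A_i)$, where $h(A)=A-1-\log A$. By (2.5),
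$$\log\operatorname{per}X\le ng(r)-\Gamma-\mathcal G-\int_{u_0}^1\sum_iE_ih(A_i)\,du, \tag{3.4}$$
where
$$\mathcal G=u_0\sum_jEg(1+\mathrm{Bin}(c_j-1,u_0))-E\log\operatorname{per}G_{u_0}.$$
Brègman's inequality for the columns of $G_{u_0}$ gives $\mathcal G\ge0$.

To bound the integral from below, fix $\sigma$ and $u$, and put $a=ur\ge M$. Define
$$w_{il}=\tilde Y_{il}-\frac{K_{il}}r,\qquad \Theta_i=\frac1a\sum_{l\ne i}w_{il}(\xi_l-u).$$
Here $|w_{il}|\le1$ and $\sum_l|w_{il}|\le3r$. Bernstein's inequality gives $P(|\Theta_i|>t)\le2e^{-a\min(t,t^2)/C}$.

We use the inequality $h(A)\ge tA+\log(1-t)$, with $t$ equal to $\Theta_i$ clipped to $[-\frac12,\frac12]$. Since $E_iA_i^2=O(a^2)$, the clipping has an exponentially small effect. Hence
$$E_ih(A_i)\ge\frac{u(1-u)}a\sum_{l\ne i}w_{il}E_i\partial_lA_i-\frac{u(1-u)}{2a^2}\sum_{l\ne i}w_{il}^2-Ca^{-3/2}, \tag{3.5}$$
where $\partial_l$ is the change when $\xi_l$ goes from $0$ to $1$. Explicitly,
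$$E_i\partial_lA_i=Y_{il}E_i\Big[\frac1{d_l}\,\Big|\,\xi_l=1\Big]-\sum_{j\ne l}Y_{ij}Y_{lj}E_i\Big[\frac{\xi_j}{d_j(d_j+1)}\,\Big|\,\xi_l=0\Big],$$
with the last fraction read as zero if $\xi_j=0$.

For good columns other than $i$, these two expectations are $1/a$ and $1/(ar)$ respectively, up to factors $1+O(\delta+1/a)$. For the remaining columns we use, for $B\sim\mathrm{Bin}(m,u)$,
$$E\frac1{B+1}\le\frac1{u(m+1)},\qquad E\frac1{(B+1)(B+2)}\le\frac1{u^2(m+1)(m+2)}.$$
A column $j\ne i$ with sum $c$ and $Y_{ij}=1$ then contributes at most $C/(uc)$ in absolute value, summed over $l$. So it contributes at most $C/u$ after summing over $i$ as well. The column $j=i$, with sum $c$, contributes at most $\min(1/u,1/(u^2c))$. As there are at most $\delta n$ bad columns,
$$\sum_{i\ne l}\Big|E_i\partial_lA_i-\frac{w_{il}}a\Big|\le\frac{Cn}u\Big(\delta+\frac1a\Big).$$

Expanding the square and using (3.2) gives $E\sum_{i\ne l}w_{il}^2\ge nr-r^2Q-O(\delta nr)$. Summing (3.5) and averaging over $\sigma$, we obtain
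$$\sum_iE_ih(A_i)\ge\frac{1-u}{2u}\Big(\frac nr-Q\Big)-\frac{Cn}a(\delta+a^{-1/2}).$$
We integrate this and substitute into (3.4):
$$\log\operatorname{per}X\le n\log\frac re+\frac n{2r}+\frac{\log r}2Q-\Gamma+\Big(\frac{n\log(2\pi M)}{2r}-\mathcal G\Big)+\frac nr\Big(\frac C{\sqrt M}+o(1)\Big). \tag{3.6}$$
The constant $C$ does not depend on $M$.

By passing to subsequences, we may assume that $rQ/n$ is either bounded away from zero or tends to zero. In the first case $n/r=o(Q\log r)$, and Proposition 1 follows from $\mathcal G\ge0$. From now on, assume $Q=o(n/r)$.

### *The final submatrix*

Let $\Pi$ be Poisson with mean $M$. Keeping only good columns and using (2.5), the first term of $\mathcal G$ is at least
$$u_0n\Big(E\log(1+\Pi)-1+\frac{\log(2\pi M)}{2M}-CM^{-3/2}-o(1)\Big).$$
It therefore suffices to prove
$$E\log\operatorname{per}G_{u_0}\le u_0n\big(E\log(1+\Pi)-1+CM^{-2}+o(1)\big), \tag{3.7}$$
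and then to let $M\to\infty$ in (3.6). We use matching polynomials for this, following (Abért et al., 2016).

Fix $\tau>0$. For a bipartite graph $G$, let $Z(G)$ be the sum over all matchings of $\tau$ raised to the number of uncovered vertices. Then $Z(G)\ge\operatorname{per}G$, and deleting an edge changes $\log Z(G)$ by at most $\log(1+\tau^{-2})$.

Let $\mathcal D$ be the digraph on $\{1,\dots,n\}$ with an arc $i\to l$ whenever $i\ne l$, $Y_{il}=1$, and columns $i$ and $l$ of $Y$ are both good. It omits $O(\delta nr)$ ones. Deleting the corresponding off-diagonal ones from $G_{u_0}$ changes $E\log Z(G_{u_0})$ by $o(u_0n)$, and we do so.

The in-degrees and out-degrees of $\mathcal D$ are at most $(1+\delta)r$ and have average $(1-o(1))r$. Adding one leaf at a time shows that a fixed oriented tree on $v$ vertices has $(1+o(1))nr^{v-1}$ labelled copies in $\mathcal D$.

Let $S$ be the adjacency matrix of $\mathcal D$ plus its transpose. Then
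$$\|S\|\le3r,\qquad\operatorname{tr}S^2\le4nr,\qquad\operatorname{tr}S^4\le\operatorname{tr}(\tilde Y+\tilde Y^{\mathsf T})^4\le16r^4Q=o(nr^3).$$
So $\operatorname{tr}S^m=o(nr^{m-1})$ for each fixed $m\ge3$. Cycles of length two are controlled by (3.3). Hence any fixed connected digraph on $v$ vertices that is not an oriented tree has $o(nr^{v-1})$ copies in expectation.

After sampling the vertices with probability $u_0$, the expected number of copies divided by $u_0n$ thus tends to $M^{v-1}$ for trees and to $0$ otherwise. The same limits, with normalization $k\to\infty$, hold for the $k\times k$ matrix $H_k$ with unit diagonal and independent Bernoulli$(M/k)$ entries elsewhere.

The zeros $x$ of the matching polynomial are real (Heilmann and Lieb, 1972), and $\log Z(G)=\frac12\sum_x\log(\tau^2+x^2)$. Their $m$th power sum counts closed tree-like walks of length $m$ (Godsil, 1981). It is therefore a fixed linear combination of the connected subgraph counts above. So the normalized expected zero-counting measures of $G_{u_0}$ and $H_k$ have the same limiting moments.

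A graph has at most $\sum_v\deg(v)^{m}$ walks of length $m$, so the limiting $m$th moment is at most $E(1+\Pi)^m$. These moments determine a measure. Consequently $(u_0n)^{-1}E\log Z(G_{u_0})$ and $k^{-1}E\log Z(H_k)$ have the same limit.

Let $J$ be the all-ones matrix. Since $j!\ge(\tau k)^je^{-\tau k}$, expanding the permanent gives
$$Z(H_k)\le e^{\tau k}\operatorname{per}(H_k+\tau J/k).$$
Condition on the row sums of $H_k$. The rows remain independent, so the expectation of this permanent is a permanent of the form in Lemma 2. Jensen's inequality now gives
$$\lim_{k\to\infty}\frac1kE\log Z(H_k)\le\tau-1+E\log(1+\Pi+\tau)+4E(1+\Pi)^{-2}.$$
Letting $\tau\to0$ proves (3.7), and with it Proposition 1 and Theorem 3. ∎

## 4. Proof of Theorems 1 and 2

Put $\theta=s/r$. We first prove (1.2) for $s\le(1-\epsilon)s_*$, where it says $\log\mathbb EW^s\sim\Lambda(s)$. We may assume that $\theta$ has a limit in $[0,\infty]$.

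### *Proof of the upper bound in (1.2) when $\theta\to0$*

Here the error in Proposition 1 is too large, so we use the randomness of $X$ directly. Only $r\to\infty$ and $r=o(n)$ are needed.

Sample $X$ with density $W^s/\mathbb EW^s$, choose a uniform perfect matching $\sigma$, and put $Y_{ij}=X_{i\sigma(j)}$. The law $\nu$ of $Y$ has density $W^{s-1}/\mathbb EW^s$ with respect to $\mathbb P_*$. With $D=D(\nu\|\mathbb P_*)=n\kappa$, we have
$$\log\mathbb EW^s=(s-1)E_\nu\log W-D. \tag{4.1}$$
Lemma 1(b) applies to $\nu$. By symmetry, each single row has the same law under $\nu$ as under $\mathbb P_*$.

Call a quantity *negligible* if it is $o\big(\frac nr(\theta+\kappa/\theta)\big)$. After multiplication by $s$, such a quantity is $o(n\theta^2+D)$.

Let $G_k$ now denote the leading $k\times k$ submatrix of $Y$. Let $d_j$ be its column sums and $\rho$ its last row sum. Put
$$q=\frac{r-1}{n-1},\qquad b=\frac{1-q}q,\qquad a=a_k=1+q(k-1),\qquad k_0=\lceil ns^{-2/3}\rceil,\qquad a_0=a_{k_0}.$$
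Then $E\rho=a\sim rk/n$ for $k\ge k_0$. Also $a_0\theta\to\infty$, and $a_0\ge r^{1/3}$ for large $n$.

Let $z(d)$ be $t=1-d/a$ clipped to $[-a^{-1/4},a^{-1/4}]$, and set
$$\phi_k(d)=\frac daz(d)-\log(1+z(d)).$$
We always have $-t^2\le\phi_k\le0$. Where there is no clipping, $\phi_k=-t^2/2-t^3/3+O(t^4)$.

Apply (2.4) with $y_j=1+z(d_j)$. Then use $\log v\le yv-1-\log y$ with $y=1+z(\rho)$ and $v=\rho/a+\beta$, where $\beta=a^{-1}\sum_{j\le k}Y_{kj}z(d_j)$. By symmetry $E_\nu\beta=E_\nu[d_kz(d_k)/a]$, so
$$E_\nu\log\frac{\operatorname{per}G_k}{\operatorname{per}G_{k-1}}\le\log a+\mathbb E_*\phi_k(\rho)+E_\nu\phi_k(d_k)+R_k,\qquad R_k=E_\nu[z(\rho)\beta]. \tag{4.2}$$

*The remainder.* Let $z_j=z(1+\sum_{i<k}Y_{ij})$, and let $\zeta$ be the average of $z_1,\dots,z_{k-1}$. Then
$$\beta=\frac{z_k}a+\frac{a-1}a\zeta+\beta',\qquad\beta'=\frac1a\sum_{j<k}(Y_{kj}-q)z_j.$$
Under $\mathbb P_*$, the variables $z(\rho)$ and $z_j$ have mean $O(1/a)$ and are sub-Gaussian with variance parameter $C/a$. By Lemma 1(a), $\zeta$ is sub-Gaussian with parameter $C/(ka)$. Under $\nu$, a column has relative entropy at most $2\kappa$, and $G_k$ has relative entropy at most $3(k/n)^2D$. So (2.1) gives
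$$E_\nu z_k^2\le C(1+\kappa)/a,\qquad E_\nu\zeta^2\le C(a^{-2}+\kappa/r).$$

Now condition on the first $k-1$ rows, which determine all the $z_j$. Under $\mathbb P_*$ we have $\mathbb E_*[\beta'\mid\rho]=\zeta(\rho-a)/a$, so $z(\rho)\beta'$ has mean $O(|\zeta|/a)$. Bernstein's inequality gives $\mathbb P_*(|\beta'|>a^{-1/4}t)\le2e^{-a\min(t,t^2)/C}$. Since $z(\rho)$ is sub-Gaussian and bounded by $1$, it follows that
$$\mathbb P_*(|z(\rho)\beta'|>a^{-1/4}t)\le4e^{-at/C}\qquad(t>0).$$
Apply (2.2) conditionally to $z(\rho)$ and to $z(\rho)\beta'$, and then use the Cauchy–Schwarz inequality:
$$R_k\le C\Big[\frac{1+\sqrt\kappa}{a^2}+\Big(\frac1a+\sqrt{\frac\kappa r}\Big)\Big(\frac1a+\sqrt{\frac{\kappa_k}a}\Big)+\frac{\sqrt{\kappa_k}+\kappa_k}{a^{5/4}}\Big].$$
Both $a_k$ and $\kappa_k$ increase with $k$. By Chebyshev's sum inequality and concavity, we may replace $\kappa_k$ by $2\kappa$ when summing over $k>k_0$. Thus
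$$\sum_{k>k_0}R_k\le\frac{Cn}r\big(a_0^{-1}+a_0^{-1/4}\sqrt\kappa+\kappa\big),$$
which is negligible because $\sqrt\kappa\le\theta+\kappa/\theta$.

*The centring.* Under $\mathbb P_*$, the variable $d_k-1$ is $\mathrm{Bin}(k-1,q)$, and $\rho-1$ is hypergeometric with variance $(k-1)q(1-q)\frac{n-k}{n-2}$. Both have third central moment $O(a)$ and fourth central moment $O(a^2)$. Hence, with errors $O(a^{-2})$,
$$\log a=\log(qk)+\frac bk,\qquad\mathbb E_*\phi_k(d_k)=-\frac b{2k},\qquad\mathbb E_*\phi_k(\rho)=\mathbb E_*\log\frac\rho a=-\frac b{2k}+\frac b{2n}.$$

Lemma 2 bounds the $\mathbb P_*$-expectation of $\operatorname{per}G_{k_0}$ given its row sums. Apply (2.1) to the logarithm of the ratio of $\operatorname{per}G_{k_0}$ to this bound. By Lemma 1(b), this gives
$$E_\nu\log\operatorname{per}G_{k_0}\le\log(q^{k_0}k_0!)+\frac b2+\frac{bk_0}{2n}+O\Big(\frac{k_0}{a_0^2}+s^{-4/3}D\Big).$$
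This error is negligible, and so is $\sum_{k>k_0}a_k^{-2}$.

Now add (4.2) over $k>k_0$. The explicit terms sum to $\log(q^nn!)+b=\log\mu_n+O(n/r^2)$. Therefore
$$E_\nu\log W\le\sum_{k>k_0}\big(E_\nu\phi_k(d_k)-\mathbb E_*\phi_k(d_k)\big)+\text{a negligible term}. \tag{4.3}$$

*The main term.* Let $\psi_k(c)=E\phi_k(1+H)$, where $H$ is the size of the intersection of a fixed $(c-1)$-set with a uniform $(k-1)$-subset of $\{1,\dots,n-1\}$. By symmetry, $\phi_k(d_k)$ and $\psi_k(c_1)$ have equal means under either law. Put
$$\Psi=\frac rn\sum_{k>k_0}\psi_k,\qquad V=\Psi(c_1)-\mathbb E_*\Psi(c_1),\qquad\eta=\frac{c-r}{\sqrt r}.$$
The sum in (4.3) equals $\frac nrE_\nu V$.

Suppose $|\eta|\le\log r$, and let $t=1-(1+H)/a$. Its mean is $-(1+o(1))\eta/\sqrt r$. Its variance differs from the value at $c=r$ by $O(|\eta|/(a\sqrt r))$. Moreover $E|t|^3=O(a^{-3/2}\log^3r)$, and clipping has probability at most $2e^{-\sqrt a/C}$. Summing over $k$ gives
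$$\Psi(c)-\Psi(r)=-(1+o(1))\frac{\eta^2}2+O(a_0^{-1/2}\log^3r),$$
where the last term is $o(1)$.

For every $c$ we also have $-C(1+\eta^2)\log r\le\Psi(c)\le0$. Under $\mathbb P_*$, with $c=c_1$, the variable $\eta$ converges with all moments to a standard normal $\mathcal N$, and $\mathbb P_*(|\eta|>\log r)\le2e^{-\log^2r/C}$. Hence
$$\mathbb E_*\big[V^2e^{2\theta\max(V,0)}\big]\to\operatorname{Var}(\mathcal N^2/2)=\tfrac12.$$
So $\log\mathbb E_*e^{\theta'V}\le(1+o(1))\theta^2/4$ whenever $\theta'\sim\theta$.

By Lemma 1(a), $D\ge(1-o(1))nD(c_1)$. Combining (4.1), (4.3) and (2.1), we conclude that
$$\log\mathbb EW^s\le n\Big(\frac{s-1}rE_\nu V-(1-o(1))D(c_1)\Big)+o(n\theta^2)\le(1+o(1))\frac{n\theta^2}4\sim\Lambda(s).\qquad∎$$

### *Proof of the upper bound in (1.2) when $\theta$ is bounded away from zero*

We need exponential moments of $Q$. Upper tails of cycle counts in random regular graphs were studied in (Bhattacharya and Dembo, 2021). In our setting a direct sampling argument suffices.

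**Lemma 3.** *Under (1.1), if $0<s\le(1-\epsilon)s_*$, then $\log\mathbb E\exp(\frac{s\log r}2Q)=o(sn/r)$.*

*Proof.* By Jensen's inequality we may take $s=(1-\epsilon)s_*$. With $\ell=\log(n/r)$, the claim is then that $\log\mathbb Ee^{(1-\epsilon)\ell r^2Q}=o(nr\ell/\log r)$.

For each one $(i,j)$ of $\tilde X$, the number $(K\tilde X)_{ij}$ counts walks of length three from row $i$ to column $j$. These numbers are at most $(1+\delta)r^2$ and sum to $r^4Q$. Call the one *rich* if its number is at least $r^2/\log^2r$. If there are $R$ rich ones, then
$$r^2Q\le(1+\delta)R+nr/\log^2r.$$
The last term contributes $o(nr\ell/\log r)$.

Reveal each one of $X$ independently with probability $\alpha=\epsilon/4$. Call a position $(i,j)$ a *candidate* if at least $\alpha^3r^2/(2\log^2r)$ revealed paths of length three join $i$ to $j$, counting only paths whose intermediate column has at most $2r$ revealed ones. At most $2r^3$ such paths leave a row, so each row has $O(r\log^2r)$ candidates.

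For a rich one, all but $O(r)$ of its walks are paths avoiding it, and each such path shares an edge with $O(r)$ others. By Chebyshev's inequality, given $X$, a rich one is an unrevealed candidate with probability at least $1-\alpha-o(1)$.

Let $R'$ be the number of unrevealed ones at candidate positions. Given the revealed ones, the others are placed uniformly, independently in different rows. Jensen's inequality and (2.3) give
$$\mathbb Ee^{(1-\epsilon)(1+\delta)\ell R}\le\mathbb Ee^{(1-\alpha)\ell R'}\le\big(1+Ce^{-\alpha\ell}\log^2r\big)^{nr}.$$
By (1.1), this is $e^{o(nr/\log r)}$. ∎

Since $\mu_n\ge(r/e)^n$, Proposition 1 gives
$$W^s\le1+\exp\Big((1+o(1))s\Big(\frac n{2r}+\frac{\log r}2Q\Big)-s\Gamma\Big).$$
If $\theta\to\infty$, we drop $\Gamma$. Lemma 3 then gives $\log\mathbb EW^s\le(1+o(1))sn/(2r)\sim\Lambda(s)$.

Suppose instead that $\theta$ has a finite positive limit. We have $r\gamma(c_1)\to\mathcal N^2/2$ in law. So for fixed $t>0$, Lemma 1(a) gives
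$$\frac1n\log\mathbb Ee^{-tr\Gamma}\le-\frac12\log(1+t)+o(1).$$
Apply Hölder's inequality with exponent $1+\alpha$ on $e^{-s\Gamma}$. As $s=o(s_*)$, Lemma 3 shows that the factor containing $Q$ contributes $e^{o(n)}$. Letting $\alpha\to0$ gives $\log\mathbb EW^s\le(1+o(1))\Lambda(s)$. ∎

### *Proof of the lower bound in (1.2)*

Since $s^{-1}\log\mathbb EW^s$ increases with $s$, the case $\theta\to\infty$ follows from the case of large constant $\theta$. So assume $\theta=O(1)$. Again only $r\to\infty$ and $r=o(n)$ are needed. Put
$$\lambda=\frac s{r^2},\qquad F=\exp\Big(-\frac\lambda2\sum_j(c_j-r)^2\Big).$$
Under $P_k$, let the rows be independent and uniform, with $r$ ones in each of the first $k$ rows and $r-1$ ones in each of the others. Let $Z_k=E_{P_k}F$ and $d\nu_k=F\,dP_k/Z_k$. The estimates below are uniform in $k$, and remain uniform if $\lambda$ is decreased.

*Column sums under $\nu_k$.* Let $\Delta=c_1-c_2$, and let $B\le c_1+c_2$ be the number of rows in which the first two columns differ. Given the other columns, $\Delta$ is a sum of $B$ uniform signs, reweighted by $e^{-\lambda\Delta^2/4}$. This weight decreases in $|\Delta|$, so $\|\Delta\|_m\le C_m\|B\|_m^{1/2}$ for fixed $m\ge2$.

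Since $c_1-Ec_1=n^{-1}\sum_j(c_1-c_j)$, we have $\|c_1-Ec_1\|_m\le\|\Delta\|_m$. Together these inequalities show that both norms are $O(\sqrt r)$. Each row is marginally uniform, so $EB\sim2r$ and $EB$ does not depend on $\lambda$. With $B\le c_1+c_2$, this gives $\|B-2r\|_2=o(r)$.

Put $\varepsilon_i=X_{i1}-X_{i2}$ and $\Delta_i=\Delta-\varepsilon_i$. Conditioning on everything except the sign of $\varepsilon_i$ gives
$$E\Delta^2=EB-\sum_iE\big[\varepsilon_i^2\Delta_i\tanh(\lambda\Delta_i/2)\big]=EB-\lambda r\big(E\Delta^2+o(r)\big).$$
The variance $v(\lambda)$ of $c_1$ equals $\frac{n-1}{2n}E\Delta^2$. Therefore
$$v(\lambda)\sim\frac r{1+\theta},\qquad v(0)-v(\lambda)\sim\frac{r\theta}{1+\theta}.$$
Differentiating $\log Z_0$ in $\lambda$ now gives
$$D_0:=D(\nu_0\|P_0)=\frac n2\int_0^\lambda(v(t)-v(\lambda))\,dt=\frac{n\theta^2}{2(1+\theta)}-\Lambda(s)+o(n\theta^2). \tag{4.4}$$

*Adding ones independently.* Applying the first inequality of (2.3) to row $k$ gives
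$$Z_k/Z_{k-1}\le E_{\nu_{k-1}}e^{-\lambda U},\qquad U=c_1-X_{k1}-r+\tfrac12.$$
Here $EU=k/n-\frac12+o(1)$, $\operatorname{Var}U\sim r/(1+\theta)$ and $E|U|^3=O(r^{3/2})$. Also $-\lambda U$ is bounded above. Taylor expansion and summation over $k$ yield
$$\log\frac{Z_n}{Z_0}\le\frac{\lambda n}2\cdot\frac\theta{1+\theta}+o(\lambda n). \tag{4.5}$$

*Adding a perfect matching.* Take $X'$ with law $P_0$ and an independent uniform permutation $\pi$. In each row $i$, add a one at position $\pi(i)$. If that position is occupied, use a uniformly chosen zero of the row instead. Given $\pi$, the resulting rows are independent and uniform among the $r$-sets containing $\pi(i)$. So the resulting matrix $X''$ has law $W\,d\mathbb P$.

Condition on $X'$. Let $f_j$ be the number of ones added to column $j$, and put $x_j=c'_j-r+1$. The one added to a row is uniform on its zeros, so $E(f_j-1)=-x_j/(n-r+1)$. Hence $E\sum_jx_j(f_j-1)\le0$. Also $\sum_j(f_j-1)^2$ counts ordered pairs of rows receiving the same position, so its mean is $O(r)$. Since $\sum_j(c'_j-r)^2=\sum_jx_j^2+n$, we get
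$$E[\log F(X'')\mid X']\ge\log F(X')+\frac{\lambda n}2-O(\lambda r).$$

Apply (2.1), changing the law of $X'$ to $\nu_0$:
$$\log\mathbb E[WF^{1-1/s}]\ge\Big(1-\frac1s\Big)\Big(\log Z_0+D_0+\frac{\lambda n}2-o(\lambda n)\Big)-D_0.$$
Hölder's inequality gives $\mathbb E[WF^{1-1/s}]\le(\mathbb EW^s)^{1/s}Z_n^{1-1/s}$. Using (4.4), (4.5) and $s\lambda=\theta^2$, we obtain
$$\log\mathbb EW^s\ge(s-1)\Big(\frac{\lambda n}{2(1+\theta)}-o(\lambda n)\Big)-D_0=\Lambda(s)-o(n\theta^2).$$
As $\Lambda(s)$ has order $n\theta^2$, this proves (1.2) for $s\le(1-\epsilon)s_*$. ∎

### *Proof of Theorem 1*

(a) We use the Gärtner–Ellis argument. Choose $s$ with $\Lambda'(s)=x$. Then $s$ has order $r^2x/n$, so $s\to\infty$, $s=O(r)$ and $sx\to\infty$. If $x=o(n/r)$, then $s=o(r)$. Both $\Lambda(s)$ and $sx-\Lambda(s)=nI(rx/n)$ have order $sx$. Markov's inequality and (1.2) give the upper bound.

For the lower bound, fix a small $\alpha>0$ and choose $s$ with $\Lambda'(s)=x':=(1+\alpha)x$. For small fixed $t>0$, (1.2) gives
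$$\log\mathbb EW^{s(1\pm t)}-\log\mathbb EW^s=\big(\pm t+O(t^2)+o(1)\big)sx'.$$
By Markov's inequality, $(\log W)/x'\to1$ in probability under the density $W^s/\mathbb EW^s$. Hence
$$\mathbb P(\log W\ge x)\ge(1-o(1))e^{-(1+\alpha)sx'}\,\mathbb EW^s.$$
Letting $\alpha\to0$ proves (a).

(b) Markov's inequality with $s=(1-\alpha)s_*$ gives
$$\log\mathbb P(\log W\ge x)\le-(1-\alpha)s_*\Big(x-(1+o(1))\frac n{2r}\Big).$$
Letting $\alpha\to0$ gives the upper bound.

For the lower bound, put
$$m=\Big\lceil\frac2{\log r}\Big(x-(1-2\alpha)\frac n{2r}\Big)\Big\rceil,\qquad n'=n-mr.$$
Then $m\to\infty$ and $n'\ge\epsilon n/2$ for large $n$, so $(n',r)$ also satisfies (1.1). The probability that $X$ is block diagonal, with $m$ all-ones $r\times r$ blocks followed by one block of order $n'$, is
$$\binom nr^{-n}\binom{n'}r^{n'}=\exp\big(-mr^2(\log(n/r)+O(1))\big).$$
By (a), with conditional probability at least $e^{-O(n)}$ the last block has permanent at least $(r/e)^{n'}e^{(1-\alpha)n'/(2r)}$. Since $r!\ge(r/e)^r\sqrt{2\pi r}$, on this event
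$$\log T_n-n\log\frac re\ge\frac m2\log r+(1-\alpha)\frac n{2r}\ge x+\frac{\alpha n}{2r}.$$
By (1.1), $\log\mu_n-n\log(r/e)=O(\log n)=o(n/r)$. So $\log W\ge x$ on this event. Finally $n=o(s_*n/r)$, and therefore
$$\log\mathbb P(\log W\ge x)\ge-(1+o(1))s_*\Big(x-(1-2\alpha)\frac n{2r}\Big).$$
Letting $\alpha\to0$ proves (b). ∎

### *Completion of the proof of Theorem 2*

Let $s\ge(1+\epsilon)s_*$ and put $L=n\log r/(2r)$. Then $\Lambda(s)=o((s-s_*)L)$. Brègman's inequality gives $\log W\le(1+o(1))L$. With $s'=(1-\alpha)s_*$, it follows that
$$\log\mathbb EW^s\le\log\mathbb EW^{s'}+(1+o(1))(s-s')L=(1+o(1))(s-s')L.$$
In the other direction, Theorem 1(b) with $x=(1-\alpha)L$ gives $\log\mathbb EW^s\ge(1-\alpha-o(1))(s-s_*)L$. Letting $\alpha\to0$ completes the proof. ∎
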